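\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}

\title{The Small Phase Condition for Asymmetric Systems:\\ Symmetric Uncertainties and the Order Needed to Destabilize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The small phase condition is known to be necessary for robust stability when the plant is symmetric and quasi-sectorial and the uncertainty is symmetric. We remove both assumptions on the plant and obtain two exact conditions. The first covers symmetric uncertainties with frequency-dependent phase bounds, provided that the bounds are attainable. The second covers uncertainties with phases strictly inside $(-\theta,\theta)$, where $\theta<\pi/2$, and McMillan degree at most $n$. It is sufficient for every $n$ and necessary for every odd $n$, so it determines the least order of a destabilizing uncertainty to within one. Both conditions compare the forms $u^HG(j\omega)u$ and $u^TG(j\omega)u$ of the plant $G$. The main tool is an inequality relating the gain variation, phase and order of a rational function. For each $\theta<\pi/2$ the least destabilizing order is unbounded, even over $2\times2$ sectorial plants of order at most five. For $\pi/2\le\theta<\pi$ it never exceeds three.
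\end{abstract}

\noindent\textit{Key words:} Small phase theorem; Robust stability; Symmetric systems; McMillan degree; Boundary interpolation.

\section{Introduction}

The numerical range assigns phases to sectorial matrices \cite{Furtado,Wang2020,Wang2023}, and through them to multi-input multi-output linear time-invariant systems. The central result of the resulting theory is the small phase theorem \cite{Chen2024}, a sufficient condition for feedback stability. Its necessity against phase bounded uncertainties was conjectured in \cite{Chen2019}. Yang, Chen and Qiu \cite{YCQ} proved necessity for symmetric, frequency-wise quasi-sectorial plants and symmetric uncertainties. For asymmetric plants they isolated an interpolation problem and left it open.

Related converse results concern passivity \cite{Colgate,KhongSchaft}, multipliers \cite{Ringh}, and uncertainties described by scaled relative graphs \cite{Zhang2026,YCQ2026}. Closest to our setting, Khong, Mao, Qiu and Ringh \cite{KMQR} study constant real phase bounded perturbations of a sectorial matrix, and find the exact angular stability radius when that matrix is diagonal or complex symmetric.

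The destabilizing uncertainty in \cite{YCQ} has two useful features. It is symmetric, as a reciprocal network is, and it is built from one scalar function of low order. We show that for an asymmetric plant a violation of the small phase condition need not be exploitable by any symmetric uncertainty, or by any uncertainty of a prescribed order. We then determine what replaces the condition. No symmetry or sectoriality of the plant $G$ is assumed.

For symmetric uncertainties, Theorem~\ref{thm:sym} gives a necessary and sufficient condition under an attainability assumption on the phase bounds. For symmetric quasi-sectorial plants it reduces to the condition of \cite{YCQ}, with phases read modulo $2\pi$.

Our main result, Theorem~\ref{thm:order}, concerns uncertainties of order at most $n$ with phases strictly inside $(-\theta,\theta)$, where $0<\theta<\pi/2$. For odd $n$, a stable plant is robustly stable against this class if and only if
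\[
\frac{|u^TG(j\omega)u|}{|u^HG(j\omega)u|}\ \ge\ \cosh\Big(n\arcosh\frac1{\cos\theta}+\arcosh\frac{\cos\varphi}{\cos\theta}\Big)
\]
whenever $-u^HG(j\omega)u$ is nonzero with argument $\varphi\in(-\theta,\theta)$. The small phase condition asks that no such $u$ exist, and is the limit $n\to\infty$. For even $n$ we prove sufficiency only. This is enough to locate the least destabilizing order between two consecutive integers.

The reduction to the plane spanned by the real and imaginary parts of a vector comes from the theory of the real stability radius \cite{Qiu1995}, and was adapted to phases in \cite{KMQR}. The comparison of a Hermitian with a bilinear form appears, for gains, in \cite{BRQ}. What we add for dynamic uncertainties is an inequality between gain, phase and order (Lemma~\ref{lem:gain}) and a construction that matches it (Lemma~\ref{lem:chain}).

Section~\ref{sec:matrix} recalls matrix phases and solves a mapping problem for complex symmetric matrices. Section~\ref{sec:sym} treats symmetric uncertainties, and Section~\ref{sec:order} treats uncertainties of bounded order. Section~\ref{sec:disc} discusses how large the order must be, and Section~\ref{sec:concl} concludes.

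We write $\overline{(\cdot)}$, $(\cdot)^T$ and $(\cdot)^H$ for conjugate, transpose and conjugate transpose, $\|\cdot\|$ for the Euclidean and spectral norms, and $\Int$ for the interior in $\C$. For a square matrix, $\re C=(C+C^H)/2$ and $\im C=(C-C^H)/2j$. The proper real rational $m\times m$ matrices form the set $\mathcal R^{m\times m}$, and the stable ones form $\RH^{m\times m}$. The order $\deg H$ is the McMillan degree. A vector is \emph{essentially real} if it is a complex multiple of a real vector. Throughout, $\xi=[1\ \ j]^T$. Every $y\in\C^m$ equals $Y\xi$ for a unique $Y\in\R^{m\times2}$, and a vector $z\in\C^2$ is determined by the two numbers $\xi^Hz$ and $\xi^Tz$.

\section{Matrix Phases and Mappings by Complex Symmetric Matrices}\label{sec:matrix}

\subsection{Phase Bounded Matrices}

The numerical range $W(C)=\{x^HCx:\|x\|=1\}$ of $C\in\C^{m\times m}$ is compact and convex. The matrix is sectorial if $0\notin W(C)$, quasi-sectorial if it is unitarily similar to the direct sum of a zero block and a sectorial block, and semi-sectorial if $W(C)$ lies in a closed half plane with $0$ on its boundary. For $0\le\beta-\alpha<2\pi$ put
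\[
S[\alpha,\beta]=\{re^{j\phi}:r\ge0,\ \alpha\le\phi\le\beta\},\qquad S_\theta=S[-\theta,\theta].
\]
The inclusion $W(C)\subset S[\alpha,\beta]$ says that $C$ is semi-sectorial with phases in $[\alpha,\beta]$ modulo $2\pi$. We take it as the definition of a phase bound. It is preserved by $C\mapsto T^HCT$ for any rectangular $T$. If $C$ is nonsingular, it implies $W(C^{-1})\subset S[-\beta,-\alpha]$.

If $\beta-\alpha<\pi$, then $W(C)\subset S[\alpha,\beta]$ if and only if
\begin{equation}\label{eq:PQ}
C=e^{j\alpha}P+e^{j\beta}Q,\qquad P,Q\ge0 .
\end{equation}
Indeed, for $\alpha<\beta$ take $P=-\im(e^{-j\beta}C)/\sin(\beta-\alpha)$ and $Q=\im(e^{-j\alpha}C)/\sin(\beta-\alpha)$, and for $\alpha=\beta$ take $Q=0$. These $P,Q$ are real when $C=C^T$. Matrices of the form \eqref{eq:PQ}, and all quasi-sectorial matrices, satisfy
\begin{equation}\label{eq:null}
x^HCx=0\quad\Longrightarrow\quad Cx=0 .
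\end{equation}

\subsection{Mappings by Complex Symmetric Matrices}

We ask when a phase bounded symmetric matrix maps $x$ to $y$. To a pair $x,y\in\C^m$ we always attach the numbers
\[
w=x^Hy,\qquad t=x^Ty .
\]
If $y=Y\xi$ with $Y$ real, then $\xi^HY^Tx=\overline w$ and $\xi^TY^Tx=t$. Hence, for a nonsingular $K\in\C^{2\times2}$,
\begin{equation}\label{eq:lift}
\xi^HK\xi=\overline w,\quad \xi^TK\xi=t\quad\Longrightarrow\quad K\xi=Y^Tx\quad\Longrightarrow\quad YK^{-1}Y^Tx=y .
\end{equation}

\begin{defn}\label{def:comp}
Let $S=S[\alpha,\beta]$, $\gamma=(\alpha+\beta)/2$ and $\delta=(\beta-\alpha)/2$. Let $x,y$ be nonzero vectors with $w\in S$. If $\beta-\alpha<\pi$, the pair $(x,y)$ is \emph{$[\alpha,\beta]$-compatible} when $w\ne0$ and one of the following holds:
\begin{itemize}
\item[(a1)] $w\in\Int S$ and $|t|\cos\delta\le\re(e^{-j\gamma}w)$;
\item[(a2)] $|t|<|w|$;
\item[(a3)] $y$ is essentially real.
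\end{itemize}
If $\beta-\alpha\ge\pi$, it is $[\alpha,\beta]$-compatible when one of the following holds:
\begin{itemize}
\item[(b1)] $w\in\Int S$;
\item[(b2)] $x$ is not essentially real;
\item[(b3)] $e^{-ja}yx^H$ is real for some $a\in[\alpha,\beta-\pi]$.
\end{itemize}
No other pair is compatible.
\end{defn}

The main cases are (a1) and (b1). The others matter only when $w$ is on the boundary of $S$.

\begin{thm}\label{thm:map}
Let $x,y\in\C^m$ be nonzero. There is $B=B^T$ with $W(B)\subset S[\alpha,\beta]$ and $Bx=y$ if and only if $(x,y)$ is $[\alpha,\beta]$-compatible. In that case one can take
\begin{equation}\label{eq:B}
B=e^{ja}P+e^{jb}Q,\qquad P,Q\ge0\text{ real},\quad\alpha\le a\le b\le\beta,\quad b-a\le\pi .
\end{equation}
\end{thm}

\begin{proof}
\emph{Case 1. $\beta-\alpha<\pi$.}

Sufficiency: Under (a3), let $y$ be a multiple of the real vector $v$ and take $B=w\,vv^T/|v^Tx|^2$.

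Under (a1) or (a2), write $w=e^{j\alpha}p+e^{j\beta}q$ with $p,q\ge0$ and put $\sigma=p+q$. Then $\re(e^{-j\gamma}w)=\sigma\cos\delta$. Also $|w|\le\sigma$, with strict inequality if $w\in\Int S$. So in both cases $|t|\le\sigma$ and $|wt|<\sigma^2$. For $\zeta\in\C$ the real symmetric matrix
\[
M(\zeta)=\frac12\begin{bmatrix}1+\re\zeta&\im\zeta\\ \im\zeta&1-\re\zeta\end{bmatrix}
\]
has eigenvalues $(1\pm|\zeta|)/2$, and satisfies $\xi^HM(\zeta)\xi=1$ and $\xi^TM(\zeta)\xi=\zeta$. Let
\[
K=pe^{-j\alpha}M(e^{j\alpha}t/\sigma)+qe^{-j\beta}M(e^{j\beta}t/\sigma).
\]
Then $W(K)\subset S[-\beta,-\alpha]$, $\xi^HK\xi=\overline w$ and $\xi^TK\xi=t$. Moreover $\re(e^{j\gamma}K)=\sigma\cos\delta\,M(wt/\sigma^2)>0$, so $K$ is nonsingular. By \eqref{eq:lift}, $B=YK^{-1}Y^T$ is a solution. It has the form \eqref{eq:B} by \eqref{eq:PQ}.

Necessity: Write $B$ as in \eqref{eq:PQ} with $P,Q$ real, and put $p=x^HPx$, $q=x^HQx$. By \eqref{eq:null}, $w\ne0$. With $z=P^{1/2}x$ we have $|x^TPx|=|z^Tz|\le z^Hz=p$, and equality holds only if $z$ is essentially real. The same applies to $Q$. Hence $|t|\le p+q$, which gives (a1) if $w\in\Int S$. Otherwise $pq=0$, say $q=0$. Then $y=e^{j\alpha}P^{1/2}z$, $|t|=|z^Tz|$ and $|w|=z^Hz$, so (a2) or (a3) holds.

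\emph{Case 2. $\beta-\alpha\ge\pi$.}

Sufficiency: Under (b1), $w\in\Int S[c,c+\pi]$ for some $c\in[\alpha,\beta-\pi]$. For small $\epsilon>0$, (a1) holds for the interval $[c+\epsilon,c+\pi-\epsilon]$, and Case 1 applies.

Suppose that (b1) fails. Under (b2), choose $a\in\{\alpha,\beta-\pi\}$ with $e^{-ja}w$ real, and write $x=X\xi$, $e^{-ja}y=Y_1\xi$ with $X,Y_1$ real. Then $X$ has full column rank, and $X^TY_1$ is symmetric because $\xi^HX^TY_1\xi$ is real. Under (b3), multiply $x$ and $y$ by a common scalar so that $X=x$ and $Y_1=e^{-ja}y$ are real. In both cases let $X^\dagger=(X^TX)^{-1}X^T$. The usual formula
\[
A=Y_1X^\dagger+(Y_1X^\dagger)^T-(X^\dagger)^TX^TY_1X^\dagger
\]
gives a real symmetric $A$ with $AX=Y_1$. Take $B=e^{ja}A$. Writing $A=P-Q$ with real $P,Q\ge0$ gives \eqref{eq:B} with $b=a+\pi$.

Necessity: Take the arguments of the nonzero points of $W(B)$ in $[\alpha,\beta]$. No two of them differ by more than $\pi$, since the segment joining the two points would leave $S$. Hence $W(B)\subset S[a,a+\pi]$ for some $a\in[\alpha,\beta-\pi]$. Suppose that (b1) and (b2) fail, and scale the pair so that $x$ is real. Then $\im(e^{-ja}w)=0$, so the positive semi-definite matrix $\im(e^{-ja}B)$ annihilates $x$. Thus $e^{-ja}y=\re(e^{-ja}B)x$ is real, and (b3) holds.
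\end{proof}

\section{Robust Stability against Symmetric Uncertainties}\label{sec:sym}

For $G,H\in\mathcal R^{m\times m}$, the negative feedback interconnection $G\#H$ is called stable if $(I+GH)^{-1}$, $(I+GH)^{-1}G$, $H(I+GH)^{-1}$ and $H(I+GH)^{-1}G$ all belong to $\RH^{m\times m}$. The following reduction is standard.

\begin{lem}\label{lem:red}
Let $\mathcal H\subset\RH^{m\times m}$ be nonempty and closed under multiplication by scalars in $[0,1]$. Then $G\#H$ is stable for all $H\in\mathcal H$ if and only if $G$ is stable and
\begin{equation}\label{eq:loop}
H(j\omega)G(j\omega)u=-u
\end{equation}
has no solution with $H\in\mathcal H$, $\omega\in[0,\infty]$ and $u\ne0$.
\end{lem}

\begin{proof}
Stability of $G\#0$ is stability of $G$, and \eqref{eq:loop} makes $I+G(j\omega)H(j\omega)$ singular. Conversely, under the stated conditions $\det(I+\tau GH)$ has no zero on the extended imaginary axis for $\tau\in[0,1]$. By the argument principle, its number of right half plane zeros does not depend on $\tau$, and so is zero.
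\end{proof}

At $\omega\in\{0,\infty\}$ a solution $u$ of \eqref{eq:loop} can be taken real. The equation says that $H(j\omega)$ maps $x=G(j\omega)u$ to $y=-u$. For this pair,
\begin{equation}\label{eq:wt}
w=-\overline{u^HG(j\omega)u},\qquad t=-u^TG(j\omega)u .
\end{equation}

Let $\alpha,\beta$ be real functions on $[0,\infty]$ with $0\le\beta-\alpha<2\pi$. Following \cite{YCQ}, but reading phases modulo $2\pi$, define
\begin{align*}
\cC[\alpha,\beta]&=\{H\in\RH^{m\times m}:W(H(j\omega))\subset S[\alpha(\omega),\beta(\omega)]\text{ for all }\omega\in[0,\infty]\},\\
\cC_s[\alpha,\beta]&=\{H\in\cC[\alpha,\beta]:H=H^T\}.
\end{align*}
We use the same symbols for systems of any size.

A necessity result needs the bounds to be reached by some uncertainty. For instance, if $\alpha=\beta=\pi/4$ on $(0,\infty)$, then $\cC_s[\alpha,\beta]=\{0\}$ and every stable plant is robustly stable. We call the bounds \emph{attainable} if the following hold for every $\omega\in[0,\infty]$. At $\omega\in\{0,\infty\}$ they are required for real target values only.
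\begin{itemize}
\item[(A1)] For each $a\in[\alpha(\omega),\beta(\omega)]$, some scalar member of $\cC[\alpha,\beta]$ equals $e^{ja}$ at $j\omega$.
\item[(A2)] For $\alpha(\omega)\le a\le b\le\beta(\omega)$ with $b-a\le\pi$, some diagonal $2\times2$ member of $\cC[\alpha,\beta]$ equals $\diag\{e^{ja},e^{jb}\}$ at $j\omega$.
\end{itemize}
Scalar interpolants as in (A1) are also taken as given in the proof in \cite{YCQ}. If $\beta-\alpha\le\pi$ at all frequencies, the sectors are convex and (A1) implies (A2). Constant bounds with $-\pi/2<\alpha\le0\le\beta<\pi/2$ are attainable. Indeed, for $|\psi|<\pi/2$ the lead or lag function
\begin{equation}\label{eq:lead}
h_\psi(s)=\frac{\omega_0+ks}{k\omega_0+s},\qquad k=\tan\Big(\frac\pi4+\frac\psi2\Big),
\end{equation}
equals $e^{j\psi}$ at $j\omega_0$, and its phase lies between $0$ and $\psi$ for all $\omega\ge0$.

\begin{thm}\label{thm:sym}
Let $G\in\mathcal R^{m\times m}$ and let $\alpha,\beta$ be attainable. Then $G\#H$ is stable for all $H\in\cC_s[\alpha,\beta]$ if and only if $G$ is stable and the pair $(G(j\omega)u,-u)$ is not $[\alpha(\omega),\beta(\omega)]$-compatible for any $\omega\in(0,\infty)$ and $u\in\C^m$, nor for any $\omega\in\{0,\infty\}$ and $u\in\R^m$.
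\end{thm}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:red} and Theorem~\ref{thm:map}.

For necessity, $G$ is stable by Lemma~\ref{lem:red}. Suppose that $(x,y)=(G(j\omega)u,-u)$ is compatible, and take $B$ as in \eqref{eq:B}. If $\omega\in\{0,\infty\}$, then $x,y$ are real and $e^{ja},e^{jb}$ can be taken real. Indeed, for $w\ne0$ use $B=yy^T/w$. For $w=0$ case (b3) applies and forces $e^{ja}=\pm1$.

Let $\diag\{h_1,h_2\}$ be given by (A2), and put $H=h_1P+h_2Q$. At every frequency, each point of the numerical range of $H$ is a nonnegative multiple of a point of that of $\diag\{h_1,h_2\}$. Thus $H\in\cC_s[\alpha,\beta]$. Since $H(j\omega)=B$, equation \eqref{eq:loop} holds, and robust stability fails.
\end{proof}

For symmetric plants the number $t$ drops out.

\begin{cor}\label{cor:sym}
Let $G\in\mathcal R^{m\times m}$ be symmetric and let (A1) hold. Suppose that at each frequency where $G(j\omega)$ is finite, either $\beta(\omega)-\alpha(\omega)<\pi$ or $G(j\omega)$ is quasi-sectorial. Then $G\#H$ is stable for all $H\in\cC_s[\alpha,\beta]$ if and only if $G$ is stable and, for all $\omega\in[0,\infty]$, every nonzero point of $W(G(j\omega))$ has an argument in $(-\pi-\alpha(\omega),\pi-\beta(\omega))$.
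\end{cor}

\begin{proof}
The phase condition says that $w$ in \eqref{eq:wt} never lies in $S[\alpha(\omega),\beta(\omega)]\setminus\{0\}$. A solution of \eqref{eq:loop} has $w$ in this sector, and $w\ne0$ by \eqref{eq:null} applied to $H(j\omega)$ or to $G(j\omega)$. This proves sufficiency.

For necessity, suppose that $u=u_1+ju_2$, with $u_1,u_2$ real, gives a nonzero $w$ in the sector. By symmetry,
\[
u^HG(j\omega)u=u_1^TG(j\omega)u_1+u_2^TG(j\omega)u_2 .
\]
Dines' theorem \cite{Dines} states that the image of $\R^m$ under a pair of real quadratic forms is a convex cone. So this sum equals $v^TG(j\omega)v$ for a real $v$. By (A1) there is a scalar $h\in\cC[\alpha,\beta]$ with $h(j\omega)=w$; note that $w$ is real if $\omega\in\{0,\infty\}$. Then $H=h\,vv^T/|w|^2$ satisfies $H(j\omega)G(j\omega)v=-v$.
\end{proof}

For quasi-sectorial $G$, this is the main theorem of \cite{YCQ} with phases read modulo $2\pi$. Where $\beta-\alpha<\pi$, the sectoriality assumption can be dropped.

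\section{Robust Stability against Uncertainties of Bounded Order}\label{sec:order}

We now allow asymmetric uncertainties and restrict their order instead. For $0<\theta<\pi$ and an integer $n\ge0$, let
\[
\cC_n(\theta)=\{H:\ \deg H\le n\text{ and }H\in\cC[-\theta',\theta']\text{ for some constant }\theta'\in(0,\theta)\}.
\]
For a stable $G$, the violations of the small phase condition form the set
\[
\cV_\theta(G)=\{(\omega,u)\in(0,\infty)\times\C^m:\ -u^HG(j\omega)u\in\Int S_\theta\}.
\]
To each of its elements we attach
\[
\varphi=\angle\big(-u^HG(j\omega)u\big)\in(-\theta,\theta),\qquad \rho=\frac{|u^TG(j\omega)u|}{|u^HG(j\omega)u|}.
\]
In the rest of this section $0<\theta<\pi/2$, and
\[
\ell_\theta=\arcosh\frac1{\cos\theta}=\int_0^\theta\frac{d\phi}{\cos\phi},\qquad r_\theta(\varphi)=\arcosh\frac{\cos\varphi}{\cos\theta}\quad(|\varphi|\le\theta).
\]

\begin{thm}\label{thm:order}
Let $G\in\mathcal R^{m\times m}$, $0<\theta<\pi/2$, and let $n$ be odd. Then $G\#H$ is stable for all $H\in\cC_n(\theta)$ if and only if $G$ is stable and
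\begin{equation}\label{eq:main}
\rho\ \ge\ \cosh\big(n\ell_\theta+r_\theta(\varphi)\big)\qquad\text{for all }(\omega,u)\in\cV_\theta(G).
\end{equation}
The ``if'' part holds for every $n\ge0$.
\end{thm}

The theorem rests on the solution of a boundary interpolation problem with a degree constraint. For nonzero $w=e^{j\theta}p+e^{-j\theta}q$ with $p,q\ge0$, put
\begin{equation}\label{eq:Gamma}
\begin{split}
\Gamma_{n,\theta}(w)&=|w|\cosh\big(n\ell_\theta+r_\theta(\angle w)\big)\\
&=(p+q)\cosh(n\ell_\theta)+2\sin\theta\sqrt{pq}\,\sinh(n\ell_\theta).
\end{split}
\end{equation}
The second line follows from $|w|\cosh r_\theta(\angle w)=p+q$ and $(p+q)^2-|w|^2=4pq\sin^2\theta$. The first line shows that $\Gamma_{n,\theta}(w)=\Gamma_{n,\theta}(\overline w)$, and that this number is continuous and strictly increasing in $\theta$.

\begin{prop}\label{prop:interp}
Let $0<\theta<\pi/2$, $\omega_0\in(0,\infty)$, and let $x,y\in\C^m$ be nonzero. If some $H\in\cC_n(\theta)$ satisfies $H(j\omega_0)x=y$, then
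\begin{equation}\label{eq:region}
w\in\Int S_\theta\qquad\text{and}\qquad|t|<\Gamma_{n,\theta}(w).
\end{equation}
If $n$ is odd, the converse also holds.
\end{prop}

We prove one lemma for each direction, and then the proposition and the theorem.

\subsection{An Inequality between Gain, Phase and Order}

\begin{lem}\label{lem:gain}
Let $0<\theta<\pi/2$. Let $f$ be a proper rational function with complex coefficients, of degree at most $n$, with all poles in the open left half plane. If $f(j\omega)\in S_\theta$ for all $\omega\in\R$, then
\[
\re f(j\omega_1)\le e^{2n\ell_\theta}\re f(j\omega_2)\qquad\text{for all }\omega_1,\omega_2\in\R\cup\{\infty\}.
\]
\end{lem}

Here $e^{2\ell_\theta}=(1+\sin\theta)/(1-\sin\theta)$ is the familiar ratio between the high and low frequency gains of a lead compensator with peak phase $\theta$.

\begin{proof}
By adding a positive constant and letting it tend to zero, we may assume that $f(j\omega)\in\Int S_\theta$ for all $\omega\in\R\cup\{\infty\}$. By the minimum principle, $\re f>0$ on the closed right half plane. We may assume $\omega_1\ne\omega_2$ and, after composing $f$ with a M\"obius automorphism of the right half plane, $\omega_1=0$ and $\omega_2=\infty$. We may also assume that $f$ has degree exactly $n\ge1$. Then $f=a/b$, where $b$ is monic and both $a$ and $b$ have degree $n$ and all zeros in the open left half plane.

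Write $b^\sim(s)=\overline{b(-\overline s)}$, and similarly for $a$. Define polynomials $U,V$ of degree at most $2n$ by
\[
ab^\sim=e^{j\theta}U+e^{-j\theta}V,\qquad a^\sim b=e^{-j\theta}U+e^{j\theta}V .
\]
We have $f(j\omega)=e^{j\theta}p(\omega)+e^{-j\theta}q(\omega)$ with $p,q$ positive and continuous on $\R\cup\{\infty\}$. Therefore $U(j\omega)=|b(j\omega)|^2p(\omega)$ and $V(j\omega)=|b(j\omega)|^2q(\omega)$.

For $\re\lambda>0$, consider the polynomial
\[
F_\lambda=\lambda U+\lambda^{-1}V .
\]
It has positive real part on the imaginary axis. Its coefficient of $s^{2n}$ is $(-1)^n(\lambda p(\infty)+\lambda^{-1}q(\infty))\ne0$. So its number of zeros in the right half plane does not depend on $\lambda$. This number is $n$, because $F_\lambda=ab^\sim$ at $\lambda=e^{j\theta}$. Call these zeros $s_1(\lambda),\dots,s_n(\lambda)$, and form their geometric mean with the principal logarithm:
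\[
\mu(\lambda)=\exp\Big(\frac1n\sum_{i=1}^n\log s_i(\lambda)\Big).
\]
Locally the sum is a contour integral of $(\log s)F_\lambda'(s)/F_\lambda(s)$, so $\mu$ is holomorphic. It maps the open right half plane into itself. The Schwarz--Pick lemma gives
\[
\frac{|\mu'(\lambda)|}{|\mu(\lambda)|}\le\frac{|\mu'(\lambda)|}{\re\mu(\lambda)}\le\frac1{\re\lambda}.
\]
Integrating along the unit circle from $1$ to $e^{j\theta}$, we obtain
\begin{equation}\label{eq:SP}
|\mu(1)|\le e^{\ell_\theta}|\mu(e^{j\theta})| .
\end{equation}

At $\lambda=e^{j\theta}$ the $s_i$ are the zeros of $b^\sim$, so $|\mu(e^{j\theta})|^{n}=|b(0)|$. At $\lambda=1$ the polynomial $F_1$ is real on the imaginary axis, so its zeros are symmetric about that axis. The product of the moduli of all its zeros is therefore
\[
|\mu(1)|^{2n}=\frac{|b(0)|^2\,(p(0)+q(0))}{p(\infty)+q(\infty)}=|b(0)|^2\,\frac{\re f(0)}{\re f(\infty)} .
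\]
Raising \eqref{eq:SP} to the power $2n$ gives the claim.
\end{proof}

\subsection{Construction of Nearly Extremal Systems}

Let
\[
\Omega=\{C\in\C^{2\times2}:W(C)\subset\Int S_\theta\},
\]
which is an open set. Fix $\vartheta\in(0,\theta)$ and define
\[
J=\begin{bmatrix}0&-j\\ j&0\end{bmatrix},\qquad\Lambda=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad T_k=e^{k\ell_\vartheta J/2},\qquad Z_k^\pm=T_k\diag\{e^{\pm j\vartheta},e^{\mp j\vartheta}\}T_k .
\]
Each $T_k$ is positive definite and $T_k^T=T_k^{-1}$. Since $J^2=I$ and $J\Lambda=-\Lambda J$,
\[
Z_k^\pm=\cos\vartheta\,\big(\cosh(k\ell_\vartheta)I+\sinh(k\ell_\vartheta)J\big)\pm j\sin\vartheta\,\Lambda .
\]

\begin{lem}\label{lem:chain}
Let $\omega_0\in(0,\infty)$. For every odd $n\ge1$, either sign and every $\eta>0$, there is $F\in\RH^{2\times2}$ with $\deg F\le n$, $F(j\omega)\in\Omega$ for all $\omega\in[0,\infty]$, and $\|F(j\omega_0)-Z_n^\pm\|<\eta$.
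\end{lem}

\begin{proof}
Put
\[
N_\pm=\sin\vartheta\,(J\pm j\Lambda)=\pm j\sin\vartheta\begin{bmatrix}1\\ \pm1\end{bmatrix}\begin{bmatrix}1&\mp1\end{bmatrix}.
\]
These matrices have rank one and imaginary entries. Moreover $|v^HN_\pm v|=\sin\vartheta\,|v_1^2-v_2^2|\le\sin\vartheta\,\|v\|^2$. Hence $I+\zeta N_\pm\in\Omega$ for $|\zeta|\le1$. From $\cosh\ell_\vartheta=1/\cos\vartheta$ and $\sinh\ell_\vartheta=\tan\vartheta$ we get
\begin{equation}\label{eq:ends}
Z_1^\pm=I+N_\pm,\qquad Z_{-1}^\mp=I-N_\pm .
\end{equation}
For $n=1$ take $F(s)=I-jN_\pm(s-\omega_0)/(s+\omega_0)$. It is real rational and equals $Z_1^\pm$ at $j\omega_0$.

Assume the claim for $n$ and both signs. Let $\Delta=2T_{n+1}N_\pm T_{n+1}$, which has rank one. By \eqref{eq:ends}, $Z_n^\mp+\Delta=Z_{n+2}^\pm$, and
\[
\mathcal D=\{Z_n^\mp+z\Delta:|z-\tfrac12|\le\tfrac12\}=\{T_{n+1}(I+\zeta N_\pm)T_{n+1}:|\zeta|\le1\}
\]
is a compact subset of $\Omega$. Decrease $\eta$ so that the $\eta$-neighborhood of $\mathcal D$ lies in $\Omega$. Let $F$ be given by the induction hypothesis for $Z_n^\mp$ and $\eta/2$. For $\epsilon>0$ set
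\[
F_\epsilon(s)=F(s)+\frac{\epsilon\Delta}{s-j\omega_0+\epsilon}+\frac{\epsilon\overline\Delta}{s+j\omega_0+\epsilon}.
\]
Then $F_\epsilon\in\RH^{2\times2}$ and $\deg F_\epsilon\le n+2$. For $\omega\ge0$ the last term has norm at most $\epsilon\|\Delta\|/\omega_0$. There are two frequency ranges.

If $|\omega-\omega_0|\ge\sqrt\epsilon$, the middle term has norm at most $\sqrt\epsilon\,\|\Delta\|$. The values $F(j\omega)$, $\omega\in[0,\infty]$, form a compact subset of $\Omega$. So $F_\epsilon(j\omega)\in\Omega$ throughout this range when $\epsilon$ is small.

If $|\omega-\omega_0|\le\sqrt\epsilon$, the middle term is $z\Delta$ with $|z-\frac12|=\frac12$. For small $\epsilon$, continuity of $F$ gives $\|F_\epsilon(j\omega)-Z_n^\mp-z\Delta\|<\eta$ throughout this range. So again $F_\epsilon(j\omega)\in\Omega$. At $\omega=\omega_0$ we have $z=1$, and the same estimate reads $\|F_\epsilon(j\omega_0)-Z_{n+2}^\pm\|<\eta$.
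\end{proof}

\subsection{Proofs of the Interpolation and Stability Results}

\begin{proof}[Proof of Proposition~\ref{prop:interp}]
Sufficiency for odd $n$: Assume \eqref{eq:region}. Choose $\vartheta\in(0,\theta)$ such that $w\in\Int S_\vartheta$ and $\tau=|t|/\Gamma_{n,\vartheta}(w)<1$. Write $\overline w=e^{j\vartheta}p+e^{-j\vartheta}q$ with $p,q>0$, and put
\[
Z=Z_n^+,\qquad D=\diag\{e^{j\vartheta},e^{-j\vartheta}\},\qquad z=\begin{bmatrix}\sqrt p\,e^{-j\vartheta/2}\\-\sqrt q\,e^{j\vartheta/2}\end{bmatrix},\qquad v=T_n^{-1}z .
\]
Then $v^HZv=z^HDz=\overline w$. Since $z^TDz=p+q$ and $z^TJDz=2\sin\vartheta\sqrt{pq}$, formula \eqref{eq:Gamma} gives
\[
v^TZv=z^TT_{2n}Dz=\Gamma_{n,\vartheta}(w).
\]
Multiply $v$ by a scalar of modulus one so that $\tau v^TZv=t$. Write $v=V\xi$ with $V$ real.

Let $K_0$ be the real matrix with $K_0\xi=\overline w\xi/2$. It has the orthogonal eigenvectors $\xi,\overline\xi$ with eigenvalues $\overline w/2,w/2$, so $K_0\in\Omega$. Also $\xi^HK_0\xi=\overline w$ and $\xi^TK_0\xi=0$.

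Take $F$ from Lemma~\ref{lem:chain} with $F(j\omega_0)$ close to $Z$. Let $E$ be the real matrix with $E\xi=\tau V^T(Z-F(j\omega_0))v$, and set
\[
K(s)=\tau V^TF(s)V+(1-\tau)K_0+E .
\]
Then $K\in\RH^{2\times2}$, $\deg K\le n$, and
\[
\xi^HK(j\omega_0)\xi=\overline w,\qquad\xi^TK(j\omega_0)\xi=t .
\]
If $\eta$ in Lemma~\ref{lem:chain} is small, then $(1-\tau)K_0+E\in\Omega$. The first term of $K(j\omega)$ has numerical range in the convex cone $S_\theta$, so $K(j\omega)\in\Omega$ for all $\omega$. By compactness, $K\in\cC[-\theta',\theta']$ for some $\theta'<\theta$.

By the minimum principle, $\re K>0$ on the closed right half plane, including infinity. Hence $K^{-1}\in\RH^{2\times2}$. It has the same order as $K$ and also belongs to $\cC[-\theta',\theta']$. With $y=Y\xi$, the system
\begin{equation}\label{eq:H}
H=YK^{-1}Y^T
\end{equation}
lies in $\cC_n(\theta)$, and $H(j\omega_0)x=y$ by \eqref{eq:lift}.

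Necessity for every $n$: Let $H\in\cC[-\theta',\theta']$ with $0<\theta'<\theta$ and $\deg H\le n$. Then $w\in S_{\theta'}$, and $w\ne0$ by \eqref{eq:null}. So $w\in\Int S_\theta$. As $\Gamma_{n,\theta}(w)$ is strictly increasing in $\theta$, it suffices to prove
\begin{equation}\label{eq:goal}
|t|\le|w|\cosh(L+r),\qquad L=n\ell_{\theta'},\quad r=r_{\theta'}(\angle w).
\end{equation}
If $x$ is essentially real, then $|t|=|w|$ and \eqref{eq:goal} holds. So let $x$ and $\overline x$ be linearly independent.

Put $B=H(j\omega_0)$ and $R=\re B$. Replacing $H$ by $H+\epsilon I$ and $y$ by $y+\epsilon x$, and letting $\epsilon\downarrow0$, we may assume $R>0$. We use the inner product defined by $R$, with norm $\|v\|_R=(v^HRv)^{1/2}$. Scale the pair so that $\|x\|_R^2=\re w=1$.

For any $v\in\C^m$, the function $f(s)=v^HH(s)v$ satisfies the hypotheses of Lemma~\ref{lem:gain} with $\theta'$, because $H(-j\omega)=\overline{H(j\omega)}$. Comparing the frequencies $-\omega_0$ and $\omega_0$ gives
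\begin{equation}\label{eq:conj}
\|\overline v\|_R\le e^L\|v\|_R .
\end{equation}
Write $\overline x=ax+\kappa g$, where $\kappa>0$ and $x,g$ are $R$-orthonormal. Conjugating this relation gives $\overline g=\kappa^{-1}(1-|a|^2)x-\overline ag$. So conjugation acts on coordinates in the basis $x,g$ as $c\mapsto M\overline c$, where
\[
M=\begin{bmatrix}a&(1-|a|^2)/\kappa\\ \kappa&-\overline a\end{bmatrix},\qquad\det M=-1 .
\]
The singular values of $M$ are $\sigma$ and $1/\sigma$, with $1\le\sigma\le e^L$ by \eqref{eq:conj}. Therefore
\[
\Big(\kappa-\frac{1-|a|^2}\kappa\Big)^2=\operatorname{tr}(M^HM)-2=\Big(\sigma-\frac1\sigma\Big)^2\le4\sinh^2L .
\]
This implies $\kappa^2+|a|^2-1\le2\kappa\sinh L$, that is,
\begin{equation}\label{eq:disc}
|a|^2+(\kappa-\sinh L)^2\le\cosh^2L .
\end{equation}

Next, $R^{-1/2}BR^{-1/2}=I+j\Sigma$ with $\Sigma$ Hermitian and $\|\Sigma\|\le\tan\theta'$. This matrix has norm at most $1/\cos\theta'$. Bessel's inequality and $\re w=1$ give
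\[
|w|^2+|g^HBx|^2\le\frac1{\cos^2\theta'}=|w|^2\cosh^2r,
\]
so $|g^HBx|\le|w|\sinh r$. Finally $t=\overline x^HBx=\overline aw+\kappa\,g^HBx$. By the Cauchy--Schwarz inequality and \eqref{eq:disc},
\[
\frac{|t|}{|w|}\le|a|+(\kappa-\sinh L)\sinh r+\sinh L\sinh r\le\cosh L\cosh r+\sinh L\sinh r .
\]
This is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We apply Lemma~\ref{lem:red} to $\cC_n(\theta)$. By \eqref{eq:wt}, for $\omega\in(0,\infty)$ the pair $(G(j\omega)u,-u)$ satisfies \eqref{eq:region} exactly when $(\omega,u)$ belongs to $\cV_\theta(G)$ and violates \eqref{eq:main}.

Sufficiency: Assume \eqref{eq:main}. Proposition~\ref{prop:interp} rules out \eqref{eq:loop} for $\omega\in(0,\infty)$. Suppose that \eqref{eq:loop} holds at $\omega\in\{0,\infty\}$ with a real $u\ne0$. Then $w$ is real, lies in $S_\theta$, and is nonzero by \eqref{eq:null}. Hence $u^TG(j\omega)u<0$. At nearby frequencies in $(0,\infty)$, the same $u$ gives an element of $\cV_\theta(G)$ with $\rho=1$. Since $r_\theta(\varphi)>0$, this contradicts \eqref{eq:main}.

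Necessity: If $n$ is odd and \eqref{eq:main} fails, Proposition~\ref{prop:interp} provides an $H\in\cC_n(\theta)$ that satisfies \eqref{eq:loop}.
\end{proof}

\section{Discussions on the Order Needed to Destabilize}\label{sec:disc}

For a stable $G$, let $n_\theta(G)$ be the least $n$ such that $G\#H$ is not stable for some $H\in\cC_n(\theta)$. Put $n_\theta(G)=\infty$ if there is no such $n$. For $\theta<\pi/2$ define
\[
\nu_\theta(G)=\inf_{(\omega,u)\in\cV_\theta(G)}\frac{\arcosh\max\{\rho,1\}-r_\theta(\varphi)}{\ell_\theta}\ \in[-1,\infty].
\]

\begin{cor}\label{cor:least}
Let $G$ be stable and $0<\theta<\pi/2$. If $\cV_\theta(G)$ is empty, then $n_\theta(G)=\infty$. Otherwise
\[
\lfloor\nu_\theta(G)\rfloor+1\le n_\theta(G)\le\lfloor\nu_\theta(G)\rfloor+2,
\]
and the lower bound is the exact value whenever it is odd.
\end{cor}

\begin{proof}
Condition \eqref{eq:main} is equivalent to $n\le\nu_\theta(G)$. By Theorem~\ref{thm:order}, $n_\theta(G)$ exceeds every such $n$, and is at most the smallest odd integer greater than $\nu_\theta(G)$.
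\end{proof}

If $G$ is symmetric and $\cV_\theta(G)\ne\emptyset$, the proof of Corollary~\ref{cor:sym} gives an element of $\cV_\theta(G)$ with $u$ real. Then $\nu_\theta(G)<0$ and $n_\theta(G)\le1$. The next result shows what happens when symmetry is dropped and sectoriality is kept.

\begin{prop}\label{prop:ex}
Fix $0<\theta<\pi/2$. For $0<\eta<\theta/2$, let $\psi=\pi/2-\theta+2\eta$ and
\[
G_\eta(s)=h_\psi(s)\begin{bmatrix}1&2g(s)\cos\eta\\0&1\end{bmatrix},\qquad g(s)=\frac{2s(s-1)}{(s+1)^3},
\]
where $h_\psi$ is given by \eqref{eq:lead} with $\omega_0=1$. Then $G_\eta$ is stable, has order at most five, and is sectorial at every frequency. Its largest phase is $\pi-\theta+\eta$, so it violates the small phase condition. Moreover:
\begin{itemize}
\item[(i)] for small $\eta$, $G_\eta\#H$ is stable for all $H\in\cC_s[-\theta,\theta]$;
\item[(ii)] $n_\theta(G_\eta)=\ell_\theta^{-1}\log(1/\eta)+O(1)$ as $\eta\to0$.
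\end{itemize}
\end{prop}

\begin{proof}
We have $|g(j\omega)|=2\omega/(1+\omega^2)\le1$, with equality only at $\omega=1$, where $g(j)=j$. For a unit vector $u$ put
\[
z=1+2g(j\omega)\overline u_1u_2\cos\eta,\qquad z'=u_1^2+u_2^2+2g(j\omega)u_1u_2\cos\eta .
\]
Then $u^HG_\eta(j\omega)u=h_\psi(j\omega)z$ and $u^TG_\eta(j\omega)u=h_\psi(j\omega)z'$. The point $z$ lies in the disc $|z-1|\le\cos\eta$, and ranges over all of it at $\omega=1$. So $G_\eta(j\omega)$ is sectorial, with phases in $(-\pi/2,\pi-\theta+\eta]$. The upper limit is attained at $\omega=1$ with $|z|=\sin\eta$. This gives an element of $\cV_\theta(G_\eta)$ with $\rho\le2/\sin\eta$.

Now consider any $\omega\in[0,\infty]$ and unit $u$ with $-u^HG_\eta(j\omega)u\in S_\theta$. Then $\angle z\ge\pi-\theta-\psi=\pi/2-2\eta$. As $|z-1|\le1$, we get $|z|\le2\cos\angle z\le4\eta$. So every limit point of such pairs as $\eta\to0$ satisfies $1+2g(j\omega)\overline u_1u_2=0$. This forces $\omega=1$ and $u_2=ju_1$, and there the limiting value of $|z'|$ is $1$. By compactness, for small $\eta$ all such pairs have $|z'|\ge1/2$, and hence $|t|/|w|\ge1/(8\eta)$.

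Each of (a1)--(a3) for $[-\theta,\theta]$ implies $|t|\le|w|/\cos\theta$. So (i) follows from Theorem~\ref{thm:sym}. The two bounds on $\rho$, together with $0\le r_\theta\le\ell_\theta$, give $\nu_\theta(G_\eta)=\ell_\theta^{-1}\log(1/\eta)+O(1)$. Now (ii) follows from Corollary~\ref{cor:least}.
\end{proof}

The need for high order disappears exactly at $\theta=\pi/2$.

\begin{prop}\label{prop:wide}
Let $G$ be stable and $\pi/2\le\theta<\pi$. If $\cV_\theta(G)$ is empty, then $n_\theta(G)=\infty$. Otherwise $n_\theta(G)\le3$, and $n_\theta(G)\le1$ when $\theta=\pi/2$.
\end{prop}

\begin{proof}
Let $\cV_\theta(G)$ be empty. By continuity, $-W(G(j\omega))$ misses $\Int S_\theta$ for all $\omega\in[0,\infty]$. So a solution of \eqref{eq:loop} with $H\in\cC_n(\theta)$ has $w=0$. If $\theta=\pi/2$, apply \eqref{eq:null} to $H(j\omega)$. If $\theta>\pi/2$, apply it to $G(j\omega)$, whose numerical range lies in $S_{\pi-\theta}$. Either way $u=0$, and Lemma~\ref{lem:red} gives $n_\theta(G)=\infty$.

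Now let $(\omega_0,u)\in\cV_\theta(G)$ and $(x,y)=(G(j\omega_0)u,-u)$. Choose $\psi$ with $|\psi|\le\theta-\pi/2$ and $|\angle w-\psi|<\pi/2$. For $\theta_1<\pi/2$ close to $\pi/2$, we have $e^{-j\psi}w\in\Int S_{\theta_1}$ and
\[
\Gamma_{1,\theta_1}(e^{-j\psi}w)\ge|w|/\cos\theta_1>|t| .
\]
Proposition~\ref{prop:interp} gives $H_1\in\cC_1(\theta_1)$ of the form \eqref{eq:H} with $H_1(j\omega_0)x=e^{-j\psi}y$. Then $H=h_\psi H_1$ satisfies \eqref{eq:loop}, and its phases are bounded by $\theta_1+|\psi|<\theta$. Its order is at most three, because the middle factor in \eqref{eq:H} is $2\times2$. If $\theta=\pi/2$, then $\psi=0$ and $H=H_1$.
\end{proof}

\begin{rem}
The phase interpolation problem of \cite{YCQ} asks for $Z\in\cC[-\epsilon,\epsilon]$ with a prescribed value $Z(j\omega_0)=Z_0\ge0$. By Lemma~\ref{lem:gain}, a solution of order $n$ forces $\overline Z_0\le e^{2n\ell_\epsilon}Z_0$. For a positive definite $Z_0$ that is not real, the order must therefore grow at least in proportion to $1/\epsilon$. If the kernel of $Z_0$ is not invariant under conjugation, there is no solution for $\epsilon<\pi/2$.
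\end{rem}

\begin{rem}
For $n=0$, condition \eqref{eq:main} is not necessary. A stable scalar plant whose Nyquist plot enters $-\Int S_\theta$ but misses the negative real axis cannot be destabilized by a nonnegative constant. For even $n\ge2$ we do not know the exact condition. It lies between \eqref{eq:main} for $n-1$ and \eqref{eq:main} for $n$.
\end{rem}

\section{Conclusion}\label{sec:concl}

For plants that need not be symmetric or sectorial, we have characterized robust stability against two classes of phase bounded uncertainties. The first consists of symmetric systems with attainable frequency-dependent bounds. The second consists of systems with a strict constant bound $\theta<\pi/2$ and an odd bound on the order. The ratio $|u^TGu|/|u^HGu|$ measures how hard it is to exploit a violation of the small phase condition, and it determines the least destabilizing order to within one. Even order bounds, and order bounds combined with frequency-dependent phase bounds, remain open. Our conditions also involve a nonconvex search over $u$, and we have not addressed its efficient computation.

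\end{document}
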